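# The Number of Integer Variables in Kannan's Partitioning Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $n$, the right-hand sides of an integer program $Ax\le b$, $x\in\mathbb Z^n$, can be divided into polynomially many parts so that, on each part, feasibility is decided by a list of candidate solutions whose length depends only on $n$. In the version of this theorem due to Eisenbrand and Shmonin (2008), each part is the projection of a partially open polyhedron along $n^{O(n)}$ integer variables. Nguyen and Pak (2017) showed that these variables cannot all be omitted.

We prove that, for $n\ge2$, the number required is exactly $2^{n-2}-1$. With that many variables, a partition can be computed in polynomial time. With fewer, every constant bound on the number of candidates forces exponentially many parts in the worst case. In particular, polyhedral parts suffice in the plane and in no higher dimension. We also show that the number of integer variables needed to write the infeasible right-hand sides as a union of polynomially many such projections lies between $2^n-1$ and $2^{n+1}-1$.

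## 1 Introduction

For a matrix $A\in\mathbb Q^{m\times n}$, let $P_b=\{x:Ax\le b\}$. A *candidate* is a map $b\mapsto U\lceil Tb\rceil$, where $U$ is unimodular and $T:\mathbb R^m\to\mathbb R^n$ is affine. A list of candidates *decides* a set $S\subseteq\mathbb R^m$ if, whenever $b\in S$ and $P_b$ contains an integral point, one of the candidates produces such a point. The *integer projection* of a set $S'\subseteq\mathbb R^{m+l}$ is
$$S'/\mathbb Z^l=\{b\in\mathbb R^m:(b,z)\in S'\text{ for some }z\in\mathbb Z^l\}.$$
We study the following question.

> Fix $n$. What is the least $l$ such that, for every $A$, every rational polyhedron $Q$ of right-hand sides has a partition into polynomially many sets $S_i'/\mathbb Z^l$, where each $S_i'$ is a partially open polyhedron and each part is decided by a number of candidates depending only on $n$?

Such partitions underlie the algorithms of Kannan (1990, 1992) for $\forall\exists$-statements and for the Frobenius problem. Kannan stated his theorem with polyhedral parts, that is, with $l=0$, for $Q$ of fixed dimension. Eisenbrand and Shmonin (2008, Theorem 4.1) allow $Q$ of any dimension. They bound $l$ by a product of $n$ flatness constants, which is $n^{O(n)}$.

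The variables come from running the algorithm of Lenstra (1983) with $b$ as a parameter. Each node of the branching tree has to locate the lattice hyperplanes that meet a slice of $P_b$. It does so by rounding an affine function, and one integer variable records the result. So the question is how many of these roundings are independent, and how many of them a part has to record.

### Contributions of this paper

We show that the answer is
$$l=2^{n-2}-1\qquad(n\ge2).$$

For the lower bound (Theorem 5.5), fix $n\ge3$ and a number $k$ of candidates. We construct instances on which fewer than $2^{n-2}-1$ variables force a number of parts exponential in the input size. No complexity assumption is used. The parts may overlap and may be integer projections of arbitrary convex sets. The number $m$ of rows is a constant depending on $n$ and $k$, so the bound does not cover lists whose length may grow with $m$.

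For the upper bound (Theorem 4.1), we show that all nodes at depth $i$ of the branching tree can share $2^i$ integer variables, however many nodes there are. In addition, the last two levels need no variables. The number of candidates and the degree of our polynomial bounds grow much faster with $n$ than in Eisenbrand and Shmonin's theorem, and we do not claim a faster algorithm.

The same methods apply to the set of $b$ for which $P_b$ has no integral point. It is a union of polynomially many integer projections with at most $2^{n+1}-1$ variables (Theorem 4.2). With fewer than $2^n-1$ variables, exponentially many may be needed (Theorem 5.3).

### Related work

The closest result is due to Nguyen and Pak (2017b, Theorem 1.10), who refuted Kannan's original statement. They showed that for some fixed $m$ and $n$, a partition with $l=0$ needs exponentially many parts, even when $Q$ is one-dimensional. We know of no earlier result that excludes $l=1$. Our sets $Q$ have a larger, though fixed, dimension.

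Several ingredients of our proofs are known.

- Counting parity classes goes back to Doignon (1973), Bell (1977) and Scarf (1977). Lubin, Vielma and Zadik (2017) use it to bound the number of integer variables in convex formulations.
- Hildebrand, Weismantel and Zenklusen (2017) and Cevallos, Weltge and Zenklusen (2018) apply the flatness theorem to the integer variables of a formulation. Their bounds concern convex hulls of combinatorial sets.
- Nguyen and Pak (2017a, Remark 3.4) encode $2^d$ alternatives over the vertices of a $d$-cube. In our construction, the cube is replaced by a tree whose branches move independently.

### Basic definitions and notation

A *partially open polyhedron* is the solution set of finitely many weak or strict linear inequalities, which we take to be rational. The *width* of a non-empty set $X$ along a linear function $g$ is $\sup_Xg-\inf_Xg$. The *lattice width* is the least width along a non-zero integral vector. A *width direction* is a primitive integral vector that attains it. By convention, the one-point space $\mathbb R^0$ has infinite lattice width.

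Rounding is componentwise, $\{\mu\}=\mu-\lfloor\mu\rfloor$, and $\|\cdot\|$ is the maximum norm. Sizes refer to the binary encoding. In Sections 2–4, the dimension $n$ is fixed, and a quantity is called *bounded* if it is bounded in terms of $n$ alone.

## 2 Flatness and width directions

We use the flatness theorem of Khinchin (1948) in the following form. Unbounded polyhedra are discussed by Eisenbrand and Shmonin (2008, Section 2). The interior point is obtained by doubling the usual constant.

**Theorem 2.1.** *There is a non-decreasing function $\omega(d)\ge1$ such that every polytope, and every rational polyhedron, in $\mathbb R^d$ of lattice width at least $\omega(d)$ has an integral point in its interior.*

If a polytope $P\subseteq\mathbb R^d$ with width direction $c$ contains an integral point, then it contains one with
$$cx\le\min\{cy:y\in P\}+\omega(d).\tag{1}$$
This is Lemma 2.2 of the same paper: if the width exceeds $\omega(d)$, shrink $P$ towards a minimizer of $c$. We also need their Theorem 3.3, restricted here to polytopes.

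**Theorem 2.2 (Eisenbrand and Shmonin).** *Suppose that $P_b$ is a non-empty polytope for all $b$ in a partially open polyhedron $Q$. For fixed $n$, one can partition $Q$ in polynomial time into partially open polyhedra, and find for each of them a vector $c$ that is a width direction of all its polytopes $P_b$. On each part, the minimum and the maximum of $cx$ over $P_b$ are given by linear functions of $b$, which are also computed.*

Similar partitions come from linear programming duality. In fixed dimension, non-emptiness of $P_b$ is described by polynomially many inequalities, and we can classify $b$ by the first one that fails. The minimum of a given objective is the largest of polynomially many linear functions of $b$, and we can classify $b$ by the first function that attains it. Repeating this makes a lexicographically minimal vertex linear in $b$. A common refinement of a bounded number of these partitions still has polynomial size.

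The next lemma says that the integral points of a wide set do not lie in a few proper subspaces.

**Lemma 2.3.** *Let $N\ge1$, let $H\subseteq\mathbb R^d$ be a rational affine subspace containing an integral point, and let $X\subseteq H$ be a non-empty partially open polyhedron. Suppose that $X$ has width at least $2N\omega(d)$ along every integral vector that is non-constant on $H$. If $N$ affine subspaces cover $X\cap\mathbb Z^d$, then one of them contains $H$.*

*Proof.* Identify $H\cap\mathbb Z^d$ with $\mathbb Z^e$. The case $e=0$ is trivial. Integral linear functions on $\mathbb Z^e$ extend to $\mathbb Z^d$, so $X$ has lattice width at least $2N\omega(d)$ in $\mathbb R^e$.

Suppose that none of the subspaces contains $H$. Then the integral points of $X$ lie on $N$ hyperplanes of $\mathbb R^e$ with primitive integral normals. Take a prime $p$ with $N<p\le2N$. Each hyperplane meets at most $p^{e-1}$ residue classes modulo $p$, so some class $v+p\mathbb Z^e$ misses all of them. Theorem 2.1, applied to the closure of $(X-v)/p$, gives a point of $X$ in that class, a contradiction. ∎

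**Lemma 2.4.** *Let $P\subseteq\mathbb R^j$, $j\ge2$, be a polytope of lattice width $w\ge6$ with width direction $e_1$. If $\gamma$ is within distance $1$ of the midpoint of the range of $x_1$ on $P$, then the slice $x_1=\gamma$ has lattice width at least $w/12$ in $\mathbb R^{j-1}$.*

*Proof.* Let $c\ne0$ be integral with $c_1=0$, and let $w'$ be the width of the slice along $c$. Map $P$ to the plane by $x\mapsto(x_1,cx)$. The length of the vertical sections of the image is a concave function of $x_1$. Since $\gamma$ is at least $w/3$ away from both ends of the range, every section has length at most $3w'$.

Join a leftmost and a rightmost point of the image by a segment, and let $\mu$ be its slope. Then $P$ has width at most $6w'$ along $c-\mu e_1$. Rounding $\mu$ to the nearest integer gives $w\le6w'+w/2$. ∎

Finally, one integer variable is enough to exclude several congruences with the same linear part.

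**Lemma 2.5.** *Let $\xi:\mathbb R^r\to\mathbb R^e$ be rational and linear, and let $\gamma_1,\dots,\gamma_N\in\mathbb Q^e$, $N\ge1$. The set of $z\in\mathbb Z^r$ with $\xi(z)-\gamma_i\notin\mathbb Z^e$ for all $i$ is a disjoint union of at most $eN$ sets*
$$\{z\in\Gamma:\ \alpha<\xi_k(z)-y<\beta\text{ for some }y\in\mathbb Z\},$$
*where $\Gamma$ is a coset of a full-rank sublattice and $\beta\le\alpha+1$.*

*Proof.* Let $k$ be the least index such that the first $k$ coordinates of $\xi(z)$ agree modulo $1$ with those of no $\gamma_i$. Classify $z$ by $k$ and by the residues of the first $k-1$ coordinates. These residues determine $\Gamma$. The $k$-th coordinates of the $\gamma_i$ with these residues cut $\mathbb R/\mathbb Z$ into open arcs. Classify $z$ further by the arc containing $\xi_k(z)$. For each $k$ there are at most $N$ arcs in total. ∎

The cosets in this lemma, and those below, are computed in polynomial time from Hermite normal forms.

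## 3 Sharing integer variables between branches

In this section we assume that $Ax\le0$ implies $x=0$, so that every $P_b$ is a polytope.

A node of the branching tree will be represented by a *$j$-flat*. This is a set
$$F=\{(z,x)\in\mathbb R^r\times\mathbb R^n:Cx=\xi(z)\},$$
where $C$ consists of $n-j$ rows of a unimodular matrix and $\xi$ is a rational affine map. Its dimension is $r+j$. Its *slice* at $(b,z)$ is $\{x\in P_b:Cx=\xi(z)\}$.

The other $j$ rows of the unimodular matrix give coordinates on the slice, and we measure lattice width in these coordinates. In them, the slice has a fixed constraint matrix and a right-hand side linear in $(b,\xi(z))$. So the partitions of Section 2 apply to slices.

A *cell of level $j$ with $r$ variables* consists of a partially open polyhedron $B\subseteq\mathbb R^{m+r}$ and a set $\mathcal F$ of $j$-flats, where $r$ and $|\mathcal F|$ are bounded. We write
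$$K=\{(b,z,x):(b,z)\in B,\ Ax\le b\},\qquad K_F=\{(b,z,x)\in K:(z,x)\in F\},$$
and impose two conditions.

- **(C1)** For each $b$, at most one $z\in\mathbb Z^r$ satisfies $(b,z)\in B$.
- **(C2)** Each $F\in\mathcal F$ comes with a rational affine map $T$ such that $\|Cx-Tb\|$ is bounded on $K_F$.

The cell is *complete* if every point of $K$ with integral $(z,x)$ lies in some $K_F$. It is *wide* if it has a single flat, $\xi$ is integral on $\mathbb Z^r$, and all slices over $B$ are non-empty and have lattice width at least $W_j=12^j\omega(n)$.

To *split* a cell is to compute, in polynomial time, cells whose integer projections partition $B/\mathbb Z^r$. We use three operations:

- cutting $B$ by linear inequalities;
- restricting $z$ to a coset of a sublattice, through a substitution $z=z_0+Mz'$;
- adjoining an integer variable confined to an open or half-open interval of length at most $1$, whose ends are affine in $(b,z)$.

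The flats are carried along, and empty cells are discarded. All three operations preserve (C1), (C2) and completeness.

To maintain (C2) when a row $c$ is appended to $C$, we use an identity that underlies Kannan's construction of candidates:
$$(c-\lfloor\mu\rfloor C)x-(\alpha b+\{\mu\}Tb)=(cx-\alpha b-\mu Cx)+\{\mu\}(Cx-Tb).\tag{2}$$
If $cx-\alpha b-\mu Cx$ is bounded, we append $c-\lfloor\mu\rfloor C$ in place of $c$. By (2), this row stays within bounded distance of an affine function of $b$.

Call an integral linear function $g=uz+cx$ a *branching function* for $F$ if $c$ is outside the row space of $C$ and $g$ has bounded width on $K_F$.

**Lemma 3.1.** *Let $j\ge1$.*

*(a) A complete cell of level $j$, given with a branching function for each flat, can be split into complete cells of level $j-1$ without new variables.*

*(b) A wide cell of level $j$ can be split into wide cells of level $j-1$ with one new variable.*

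*Proof.* (a) Write $c=\kappa c^\circ+\varrho C$, where $\kappa\neq0$ is an integer and $c^\circ$ extends $C$ to $n-j+1$ rows of a unimodular matrix. Replace $F$ by the sets $F\cap\{g=\gamma\}$, for the integers $\gamma$ in the range of $g$ on $K_F$. These are $(j-1)$-flats, with the additional equation
$$c^\circ x=(\gamma-uz-\varrho\,\xi(z))/\kappa.$$
Their number is bounded, and the cell stays complete.

Cut $B$ so that, for each old flat $F$, either all slices are empty or the minimum of $c^\circ x$ on the slice is a single function $\alpha b+\mu\xi(z)$. The slices have bounded width along $c^\circ$. Hence $c^\circ x-\alpha b-\mu Cx$ is bounded on $K_F$, and (2) gives (C2).

(b) Cut $B$ so that the slices have a common width direction $c$, and the midpoint of the range of $cx$ is a single function $\alpha b+\mu\xi(z)$. Adjoin the variable $y=\lfloor\alpha b+\mu\xi(z)\rfloor$ and the equation $cx=y$. The new cell is wide by Lemma 2.4, or trivially if $j=1$. Again (2) gives (C2). ∎

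It remains to provide branching functions. The idea is to consider each $K_F$ as a whole, with $z$ and $x$ both varying. If this set is thin, we can branch without a new variable. If two such sets are not thin and share a parity class, their midpoints lie in a third one. A variable introduced for the third then serves all three.

**Lemma 3.2.** *A complete cell of level $j\ge0$ with $r$ variables can be split into cells of two kinds:*

*(a) wide cells of level $j$ with at most $r+2^{n-j}-1$ variables;*

*(b) complete cells of level $j$ with at most $r+2^{n-j}$ variables and a branching function for each flat.*

*For $j=0$, the cells of the second kind have no flats.*

*Proof.* We may assume $N=|\mathcal F|\ge1$. Fix $\Omega=4N\omega(r+n)$.

*Step 1: uniform slices.* Cut $B$ so that the slices of each flat $F$ are all empty or all non-empty. Delete $F$ in the first case. If $j\ge1$, use Theorem 2.2 to arrange that:

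- the slices of $F$ have a common width direction $c_F$;
- the minimum of $c_Fx$ on the slice is an affine function $\lambda_F(b,z)$;
- the lattice width is always at least $W_j$, or always less than $W_j$.

These properties survive all later operations.

*Step 2: thin flats.* Delete the flats without integral points. Call $F$ *thin* if some integral $g=uz+cx$, non-constant on $F$, has width at most $\Omega$ on $K_F$. Call $F$ *fat* otherwise.

By duality, the width condition is a linear system in $g$ and real multipliers. Up to the sign of $g$, non-constancy means that $gv\ge1$ for some vector $v$ in an integral basis of the direction space of $F$. So the mixed-integer algorithm of Lenstra (1983) finds $g$, if it exists, in polynomial time.

If $c$ is outside the row space of $C$, then $g$ is a branching function. Otherwise $g$ agrees on $F$ with a non-constant affine function $\eta(z)$. This function has width at most $\Omega$ on $B$, because all slices are non-empty. Cut $B$ along the hyperplanes $\eta(z)=\gamma$, $\gamma\in\mathbb Z$, that meet it. Off these hyperplanes $F$ has no integral points, and we delete it. On a hyperplane, we parametrize the integral $z$ by $\mathbb Z^{r-1}$, or discard the piece if there are none. Then we repeat Step 2 on each piece.

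Each repetition decreases $r+|\mathcal F|$, so the process ends with a bounded number of cells. Fix one of them, and let $r$ now denote its number of variables. Each of its flats is fat or has a branching function.

*Step 3: midpoints.* Suppose that two fat flats $F,F'$ contain integral points whose midpoint is integral. We claim that they are parallel and that $F''=\frac12(F+F')$ is a fat member of $\mathcal F$.

Let $X\subseteq F''$ be the projection of $\frac12(K_F+K_{F'})$ to the coordinates $(z,x)$. An integral function that is non-constant on $F''$ is non-constant on $F$ or on $F'$. It therefore has width greater than $\Omega/2$ on $X$. Since $K$ is convex and the cell is complete, the members of $\mathcal F$ cover the integral points of $X$. By Lemma 2.3, one of them contains $F''$.

All members have dimension $r+j$. So this member equals $F''$, and the three flats are parallel. Convexity also gives
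$$K_{F''}\supseteq\tfrac12(K_F+K_{F'}),\tag{3}$$
which shows that $F''$ is fat.

*Step 4: counting.* For a fat flat $F$, let $E_F$ be the set of $z\in\mathbb Z^r$ for which $\xi(z)$ is integral. It is a coset of a full-rank sublattice. Classify the points $z\in\mathbb Z^r$ by the set $I$ of fat flats $F$ with $z\in E_F$.

Fix $I$ and put $\Gamma=\mathbb Z^r\cap\bigcap_{F\in I}E_F$. We may assume that $\Gamma\ne\emptyset$ and that $\Gamma\not\subseteq E_F$ for every fat $F\notin I$, since otherwise the class is empty. Let $J$ be the set of fat flats $F\notin I$ for which $E_F$ meets $\Gamma$. The class under consideration is
$$\Gamma\setminus\bigcup_{F\in J}E_F.\tag{4}$$
Parallel flats can be written with the same matrix $C$ and with maps $\xi$ that differ by a constant. Hence no member of $I$ is parallel to a member of $J$.

Say that two points of $\Lambda=\Gamma\times\mathbb Z^n$ have the same *parity* if their midpoint is in $\Lambda$. There are $2^{r+n}$ parity classes. Each flat of $I\cup J$ meets $\Lambda$ in a coset of a primitive sublattice of rank $r+j$. It thus meets exactly $2^{r+j}$ classes.

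Form a directed graph on $I\cup J$. Whenever $F$ and $F'$ meet a common parity class, draw arcs from both to $\frac12(F+F')$. This flat is fat by Step 3 and meets $\Lambda$, so it belongs to $I\cup J$. Choose one *root* in each strongly connected component with no outgoing arc. Every flat has a path of length less than $N$ to a root, and it is parallel to that root.

Two distinct roots cannot meet a common parity class, because their midpoint flat would lie in both components. Therefore there are at most $2^{n-j}$ roots.

*Step 5: new variables.* For each root in $J$, apply Lemma 2.5 to the members of $J$ parallel to it. Intersecting the resulting sets with each other and with $\Gamma$ divides (4) into a bounded number of pieces. Each piece uses at most one new variable per root in $J$. The fat flats outside $I$ have no integral points over these pieces, and we delete them.

Suppose that the slices of some $F\in I$ have lattice width at least $W_j$. Keeping only $F$ gives a wide cell. No variable has been spent on the roots in $I$, and there is at least one such root. So the cell is of kind (a).

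Otherwise, adjoin a variable $y_{F_0}=\lfloor\lambda_{F_0}(b,z)\rfloor$ for each root $F_0\in I$. The function $c_{F_0}x-\lambda_{F_0}(b,z)$ has width at most $W_j$ on $K_{F_0}$. By (3), the width of any affine function at the tail of an arc is at most twice its width at the head. Here we use the sets $K_F$ as they were after Step 2; later restrictions only decrease widths.

So if $F$ has a path to $F_0$, the integral function $c_{F_0}x-y_{F_0}$ has width at most $2^NW_j+1$ on $K_F$. Since $F$ is parallel to $F_0$, it is a branching function for $F$. The cell is of kind (b).

For $j=0$ the rows of $C$ span $\mathbb R^n$. No branching functions exist, so a cell of kind (b) has no flats. ∎

A partially open polyhedron $Q\subseteq\mathbb R^m$, with the single flat $\mathbb R^n$, is a complete cell of level $n$ without variables. By Lemmas 3.1 and 3.2, passing from level $j$ to level $j-1$ costs at most $2^{n-j}$ variables, for complete and wide cells alike. Summing these costs gives the following.

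**Lemma 3.3.** *For $0\le j\le n$, the set $Q$ can be split into complete and wide cells of level $j$, each with at most $2^{n-j}-1$ variables.*

## 4 Partitioning theorem

To obtain candidates we can stop at level $2$. The reason is that a polygon can be crossed by two segments whose slopes come from the constraint matrix. This is the planar case of the conformal decomposition into circuits (Rockafellar, 1969).

**Theorem 4.1.** *Fix $n\ge2$. Given $A\in\mathbb Q^{m\times n}$ and a partially open polyhedron $Q\subseteq\mathbb R^m$, one can compute in polynomial time a partition of $Q$ into sets $S_i'/\mathbb Z^{l_i}$, and a list of candidates deciding each of them, such that*

*(a) each $S_i'$ is a partially open polyhedron and $l_i\le2^{n-2}-1$;*

*(b) the length of each list is bounded in terms of $n$ alone.*

*Proof.* We first reduce to polytopes. If $A$ does not have full column rank, a unimodular change of variables turns it into $[A'\mid0]$ with $A'$ of full column rank. We add constraints setting the unused variables to zero. Next, set aside the $b$ with $P_b=\emptyset$, and partition the rest so that a vertex $v(b)$ of $P_b$ is linear in $b$.

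Scale $A$ to be integral, and let $\Delta$ bound its subdeterminants in absolute value. By Cook et al. (1986), if $P_b$ contains an integral point, it contains one with $\|x-v(b)\|\le n\Delta$. We add these inequalities. The new right-hand side is affine in $b$, so partitions and candidates for the new system pull back to the original one.

Now take a cell of level $2$ from Lemma 3.3. If $(b,z)\in B$ with $z$ integral, and $P_b$ contains an integral point, then so does the slice of some flat. This holds by definition for complete cells, and by Theorem 2.1 for wide ones. It is therefore enough to find a bounded list for each flat, cutting $B$ only by linear inequalities.

Fix a flat. After cutting $B$, we may assume that its slices are non-empty and have a common width direction. Choose unimodular coordinates $(s,t)$ on them such that $s$ is this direction. Let $p$ and $q$ be the lexicographic minimizers of $(s,t)$ and $(-s,t)$. These are the two ends of the lower boundary. We may assume that they are linear in $(b,\xi(z))$.

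Let $\Sigma$ be the set of slopes of the non-vertical constraint lines. If $p\ne q$, the slope of $q-p$ is a weighted average of slopes in $\Sigma$. After another cut we therefore have
$$q-p=\lambda_1(1,\sigma_1)+\lambda_2(1,\sigma_2),\qquad\lambda_1,\lambda_2\ge0,$$
with fixed $\sigma_1\le\sigma_2$ in $\Sigma$ and no element of $\Sigma$ strictly between them.

No constraint takes strictly opposite signs on $(1,\sigma_1)$ and $(1,\sigma_2)$. Its value at $o=p+\lambda_1(1,\sigma_1)$ thus lies between its values at $p$ and $q$. Hence the path from $p$ through $o$ to $q$ lies in the slice.

If the slice contains an integral point, then by (1) it contains one with $|s-p_1|\le\omega(2)$. The vertical section through this point meets the path. So the section also contains an integral point at distance less than $1$ from the path. That point satisfies
$$|t-p_2-\sigma_1(s-p_1)|<1\quad\text{or}\quad|t-q_2-\sigma_2(s-q_1)|<1.$$

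In each of the two cases, substitute $Cx$ for $\xi(z)$ and apply (2) twice, first to $s$ and then to $t$. This gives a unimodular matrix $\tilde C$ and an affine map $\tilde T$, independent of $(b,z)$, such that $\|\tilde Cx-\tilde Tb\|$ is bounded at our point $x$. Then
$$x=\tilde C^{-1}\lceil\tilde Tb+e\rceil$$
for an integral vector $e$ of bounded norm. We take all these maps as candidates. ∎

### $\forall\exists$-statements

Continuing to level $0$ separates the feasible right-hand sides from the infeasible ones.

**Theorem 4.2.** *Fix $n\ge1$. Given $A$ and $Q$ as above, one can partition $Q$ in polynomial time into integer projections of partially open polyhedra with at most $2^{n+1}-1$ integer variables each. On every part, either no $P_b$ contains an integral point, or a single candidate lies in $P_b$ for all $b$. The algorithm determines which case holds and finds the candidate.*

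*Proof.* Reduce to polytopes as before. Apply Lemma 3.3 with $j=0$, and then Lemma 3.2 to the complete cells. This uses at most $(2^n-1)+2^n$ variables.

A complete cell without flats contains only infeasible right-hand sides. In a wide cell, $C^{-1}\xi(z)$ is an integral point of $P_b$. Cut $B$ according to the value of $e=\lfloor\xi(z)-Tb\rfloor$, which is bounded by (C2). The point then equals $C^{-1}\lceil Tb+e\rceil$. ∎

Consequently, for a polyhedron $Q\subseteq\mathbb R^{m+p}$, the sentence
$$\forall b\in Q/\mathbb Z^p\ \ \exists x\in\mathbb Z^n:\ Ax\le b$$
is false exactly when one of polynomially many mixed-integer programs is feasible. Each has at most $p+2^{n+1}-1$ integer variables. The corresponding bound in Eisenbrand and Shmonin's algorithm is $p+2^{O(n^2)}$.

## 5 Lower bounds

Both lower bounds rest on the same fact. If an integer projection with $l$ variables contains many points of an $R$-dimensional grid, then it contains a ball of dimension $R-l$ around one of them.

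**Lemma 5.1.** *For all $R>l\ge0$ there is a constant $\kappa$ with the following property. Let $S=S'/\mathbb Z^l$, where $S'\subseteq\mathbb R^{R+l}$ is convex. Suppose that $S$ contains more than $\kappa N^{R-1}$ points of $\{1,\dots,N\}^R$. Then there are a grid point $z$ and a linear subspace $V$ of dimension at least $R-l$ such that $z+y\in S$ for all $y\in V$ with $\|y\|\le1$.*

*Proof.* Put $\kappa'=2R(R+1)+1$ and $\kappa=(R+1)^{R+l}\kappa'$. Lift each grid point of $S$ to an integral point of $S'$. There is a set $X$ of more than $\kappa'N^{R-1}$ grid points whose lifts are congruent modulo $R+1$. It does not lie in a hyperplane, since a hyperplane contains at most $N^{R-1}$ grid points.

Take a simplex of maximum volume with vertices in $X$. By maximality, each of its barycentric coordinates has absolute value at most $1$ on $X$. In every coordinate direction, some line contains more than $\kappa'$ points of $X$. Hence every linear coefficient of a barycentric coordinate has absolute value less than $1/(R(R+1))$. It follows that the simplex contains all points within distance $1$ of its centroid $z$.

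Let $\zeta:\mathbb R^R\to\mathbb R^l$ be the affine map that interpolates the lifts of the vertices. Its graph over the simplex lies in $S'$. The congruences make $(z,\zeta(z))$ integral. Take $V$ to be the kernel of the linear part of $\zeta$. ∎

### A tree of independent translations

Let $\mathcal T$ be the set of binary words of length less than $d$, and put $R=|\mathcal T|=2^d-1$. For $\varepsilon\in\{0,1\}^d$, write $\varepsilon^j$ for its prefix of length $j-1$. For $z,\theta\in\mathbb R^{\mathcal T}$ define
$$x_\varepsilon(z)=\big(z_{\varepsilon^j}+\varepsilon_j\big)_{j=1}^d,\qquad\pi_\varepsilon\theta=\big((2\varepsilon_j-1)\theta_{\varepsilon^j}\big)_{j=1}^d.$$
The $2^d$ points $x_\varepsilon(z)$ are the leaves of a tree. Each coordinate of $z$ translates one subtree.

Let $e\in\{0,1\}$. Call a polyhedron $G$ in the variables $(\delta,h)\in\mathbb R^d\times\mathbb R^e$ *monotone* if it is given by rational inequalities $a\delta+a'h\ge\beta$ in which all entries of $a$ are positive, together with a positive upper bound on $|h|$ if $e=1$.

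**Lemma 5.2.** *Fix a monotone polyhedron $G$ and an integer $\rho\ge1$. For every $N\ge2$ there are a linear system in $(x,h)\in\mathbb R^d\times\mathbb R^e$, with right-hand side $b(y)$ affine in $y\in\mathbb R^{\mathcal T}$, and a diagonal matrix $D$ with diagonal entries in $(0,1/\rho]$, such that:*

*(a) the number of rows does not depend on $N$, and the size is $O(\log N)$;*

*(b) for $y\in[0,N+1]^{\mathcal T}$, the system defines a non-empty polytope;*

*(c) for $y=z+D\theta$ with $z\in\{1,\dots,N\}^{\mathcal T}$ and $\|\theta\|\le\rho$, the solutions with integral $x$ are exactly the points $(x_\varepsilon(z),h)$ with $(\pi_\varepsilon\theta,h)\in G$.*

*Proof.* Let $M$ be $N$ times a large integer depending on $G$ and $\rho$. Define $\delta_\varepsilon(x,y)\in\mathbb R^d$ by
$$\delta_\varepsilon(x,y)_j=M^{d+1-j}m_j,\qquad m_j=(2\varepsilon_j-1)(y_{\varepsilon^j}+\varepsilon_j-x_j).$$
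The system is
$$(\delta_\varepsilon(x,y),h)\in G,\qquad\sum_j\delta_\varepsilon(x,y)_j\ge-d\rho\qquad(\varepsilon\in\{0,1\}^d).\tag{5}$$
Part (a) is clear.

Suppose that $h$ obeys its bound, that all $|m_j|\le N+2$, and that the first non-zero $m_j$ exists and is at least $1/2$. By the choice of $M$, this term dominates the later ones. Since the coefficients of $\delta$ are positive, all constraints indexed by $\varepsilon$ hold. They continue to hold after a change of norm at most $\rho$ in $\delta_\varepsilon$. We then call $\varepsilon$ *slack*.

For (b), take $x_1=y_\emptyset+1/2$ and set the other variables to zero. Then every $\varepsilon$ is slack. The solution set is a polytope because the second family in (5) contains all sign patterns on $x$.

For (c), let $D$ multiply the coordinates of words of length $j-1$ by $M^{-(d+1-j)}$. Then
$$\delta_\varepsilon(x,z+D\theta)=\delta_\varepsilon(x,z)+\pi_\varepsilon\theta.$$
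Let $x$ be integral, and evaluate the $m_j$ at $(x,z)$. For a given prefix, the two choices of $\varepsilon_j$ give integers $m_j$ with sum $1$. So we can choose $\varepsilon$ letter by letter with all $m_j\le0$. If some $m_j$ is negative, the sum in (5) is at most $-M+d\rho<-d\rho$. Hence every solution has $x=x_\varepsilon(z)$ for some $\varepsilon$.

At such a point, the constraints indexed by $\varepsilon$ say precisely that $(\pi_\varepsilon\theta,h)\in G$. Any other word has $m_j=0$ before its first difference from $\varepsilon$, and $m_j=1$ at that position. It is therefore slack. ∎

In both applications we take $Q=b([0,N+1]^{\mathcal T})$. This polytope has fixed dimension and size $O(\log N)$. A lower bound of $\Omega(N)$ is thus exponential in the input size.

**Theorem 5.3.** *Fix $n\ge1$. For every $N\ge2$ there are a matrix $A$ with $n$ columns and a fixed number of rows, and a polytope $Q$, of total size $O(\log N)$, with the following property. If*
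$$\{b\in Q:P_b\cap\mathbb Z^n=\emptyset\}$$
*is a union of $t$ integer projections of convex sets, each with fewer than $2^n-1$ integer variables, then $t=\Omega(N)$.*

*Proof.* Take $d=n$, $e=0$ and $G=\{\delta:\sum_j\delta_j\ge1\}$. The numbers $\sum_j(\pi_\varepsilon\theta)_j$ have mean zero over $\varepsilon$. If $\theta\ne0$, they are not all equal: compare two paths that separate at a longest word in the support of $\theta$. So their maximum is positive. By compactness and homogeneity, there is an integer $\rho$ such that the maximum is at least $1$ whenever $\|\theta\|=\rho$.

Apply Lemma 5.2. For each grid point $z$, the right-hand side $b(z)$ is infeasible, while $b(z+D\theta)$ is feasible whenever $\|\theta\|=\rho$.

The preimages of the $t$ sets under $y\mapsto b(y)$ are again integer projections of convex sets, and they cover the grid. If $t<N/\kappa$, Lemma 5.1 applies to one of them with $l=R-1$, and gives $z$ and $V\ne\{0\}$. Choose $\theta\in D^{-1}V$ of norm $\rho$. Then the corresponding set contains the feasible right-hand side $b(z+D\theta)$, a contradiction. ∎

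### Forcing many candidates

A part in Theorem 4.1 may contain both feasible and infeasible right-hand sides. We therefore need more than a feasible point in the subspace $V$. We shall find a parabola in $V$ along which the last coordinate of every solution is forced to be close to a quartic polynomial. A fixed number of candidates cannot follow it.

Let $n\ge3$ and $d=n-1$. Write $\delta=(\delta',\delta_d)$ and define
$$q(\delta')=\sum_{j<d}(\delta_j-2)^2,\qquad Y=\{(\delta',q(\delta'),q(\delta')^2):\|\delta'\|\le1\},$$
$$G_\infty=\operatorname{conv}Y+(\mathbb R^d_{\ge0}\times\{0\}).$$
For $\|\delta'\|\le1$ we have $1\le q(\delta')\le9(d-1)$, and
$$(\delta,h)\in G_\infty\ \Longrightarrow\ \delta_d\ge q(\delta'),\text{ with equality only if }h=q(\delta')^2.\tag{6}$$
Indeed, the function $\eta\mapsto\eta_d-\nabla q(\delta')\eta'$ has positive coefficients. By strict convexity of $q$, its unique minimizer on $G_\infty$ is the point of $Y$ over $\delta'$.

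Since $Y$ is compact, any point outside $G_\infty$ is cut off by a valid inequality $a\delta+a'h\ge\beta$ with $a\ge0$. A small perturbation makes this inequality rational, with all entries of $a$ positive. Enumerate all valid inequalities of this kind. Let $G_i$ be defined by the first $i$ of them, each relaxed by $|a'|/i$, together with $|h|\le81d^2$. These polyhedra are monotone and have two properties.

- **(G1)** If $\|\delta'\|\le1$ and $\delta_d\ge q(\delta')$, then $(\delta,h)\in G_i$ for some $h\in\frac1i\mathbb Z$.
- **(G2)** Every limit of points of $G_i$, with $i\to\infty$, lies in $G_\infty$.

A *rounded function* is a function $f(\theta)=L\lceil T\theta\rceil$, where $T$ is an affine map into $\mathbb R^n$ and $L:\mathbb R^n\to\mathbb R$ is affine.

**Lemma 5.4.** *For every $k$ there is an $i$ with the following property. For every subspace $V\subseteq\mathbb R^{\mathcal T}$ of dimension $2^{d-1}+1$ and every list of $k$ rounded functions, there is a $\theta\in V$ with $\|\theta\|\le10d$ such that*

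*(a) $(\pi_\varepsilon\theta,h)\in G_i$ for some $\varepsilon$ and some $h\in\frac1i\mathbb Z$;*

*(b) $(\pi_\varepsilon\theta,f(\theta))\notin G_i$ for all $\varepsilon$ and all $f$ in the list.*

*Proof.* Suppose that for every $i$ there is a subspace $V_i$, with a list, for which no such $\theta$ exists. Passing to a subsequence, we may assume that the $V_i$ converge to a subspace $V$ of the same dimension.

*Two directions in $V$.* Call the $2^{d-1}$ words of length $d-1$ *bottom* words, and the shorter ones *upper* words. An upper word is *active* if its coordinate does not vanish identically on $V$. A bottom word is *active* if it has an active proper prefix.

The active upper words are among the inner nodes of a forest of complete binary trees whose leaves are the active bottom words. Hence the active upper words and the inactive bottom words together number at most $2^{d-1}$. Some $v\in V$ with $\|v\|=1$ vanishes on all of them. It is supported on active bottom words. Choose also $u\in V$ with $\|u\|=1$ that is non-zero at every active upper word.

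*The parabola.* Put
$$\Phi(\theta)=\max_\varepsilon\big[(\pi_\varepsilon\theta)_d-q((\pi_\varepsilon\theta)')\big],\qquad q_\varepsilon(s)=q\big(s(\pi_\varepsilon u)'\big).$$
Let $0<s<1/2$. At $\theta=su+\tau v$, the term of $\Phi$ indexed by $\varepsilon$ equals
$$(2\varepsilon_d-1)(su_{\varepsilon^d}+\tau v_{\varepsilon^d})-q_\varepsilon(s).\tag{7}$$
These terms are affine in $\tau$ and negative at $\tau=0$. At least one has slope $1$. Thus $\Phi(su+\tau v)$ has a unique positive zero $\tau(s)<9d$, and is positive beyond it.

The function $\tau(s)$ is a minimum of finitely many polynomials of degree at most $2$. On some interval it equals one of them. By the theorem of van der Waerden (1927), this interval contains a finite set $\mathcal S$ such that every colouring of $\mathcal S$ with $2^dk\,8^n$ colours has a monochromatic five-term arithmetic progression.

Choose $u_i,v_i\in V_i$ converging to $u,v$, and set
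$$\theta_i(s)=su_i+(\tau(s)+\eta_i)v_i.$$
If $\eta_i>0$ tends to zero slowly enough, then $\Phi(\theta_i(s))>0$ for all $s\in\mathcal S$ and all large $i$. For large $i$ we also have $\|\theta_i(s)\|\le10d$, and the upper coordinates of $\theta_i(s)$ lie in $[-1,1]$. By (G1), each $\theta_i(s)$ satisfies (a). It must therefore violate (b), for some $\varepsilon$ and some $f=L\lceil T\,\cdot\,\rceil$ in the list.

*Removing the rounding.* Colour $s$ by this pair $(\varepsilon,f)$, and by the interval $[a/8,(a+1)/8)$ that contains each coordinate of $\lceil T\theta_i(s)\rceil-T\theta_i(s)$. Take a monochromatic five-term progression. Consider fourth differences along it, with coefficients $1,-4,6,-4,1$.

The fourth difference of $T\theta_i(s)$ vanishes, since this function has degree at most $2$. That of the rounding error has norm less than $1$. So the fourth difference of the integral vector $\lceil T\theta_i(s)\rceil$ is zero. The same then holds for $h_i(s)=f(\theta_i(s))$.

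*The limit.* Pass to a subsequence on which $\varepsilon$ and the progression are fixed, and on which the five numbers $h_i(s)\in[-81d^2,81d^2]$ converge. Their limits $h(s)$ have fourth difference zero. By (G2),
$$\big(\pi_\varepsilon(su+\tau(s)v),\,h(s)\big)\in G_\infty.$$
Since $\Phi(su+\tau(s)v)=0$, equality holds in (6). Thus $h(s)=q_\varepsilon(s)^2$, and the term (7) vanishes at $\tau(s)$.

That term is negative at $\tau=0$, so $v_{\varepsilon^d}\ne0$. Hence $\varepsilon^d$ is active and $(\pi_\varepsilon u)'\ne0$. The polynomial $q_\varepsilon^2$ then has degree exactly $4$, and its fourth difference is non-zero. This is a contradiction. ∎

**Theorem 5.5.** *Fix $n\ge3$ and $k\ge1$. There is an $m$ such that, for every $N\ge2$, there are a matrix $A\in\mathbb Q^{m\times n}$ and a polytope $Q\subseteq\mathbb R^m$, of total size $O(\log N)$, with the following properties.*

*(a) For every $b\in Q$, the set $P_b$ is a non-empty polytope.*

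*(b) Suppose that $Q$ is covered by $t$ integer projections of convex sets, each with fewer than $2^{n-2}-1$ integer variables and each decided by $k$ candidates. Then $t=\Omega(N)$.*

*Part (b) remains true if the matrices $U$ in the candidates are replaced by arbitrary affine maps. The implied constants depend only on $n$ and $k$.*

*Proof.* Take $i$ from Lemma 5.4. Apply Lemma 5.2 to $G_i$ with $\rho=10d$, and substitute $h=x_n/i$. This gives $A$, $Q$ and part (a).

Let $l=2^{n-2}-2$, and suppose that $t<N/\kappa$, with $\kappa$ from Lemma 5.1. One of the sets, say $S$, contains $b(z)$ for more than $\kappa N^{R-1}$ grid points $z$. Lemma 5.1, applied to its preimage, gives a grid point $z$ and a subspace $V$. We may take $V$ to have dimension exactly
$$R-l=(2^{n-1}-1)-(2^{n-2}-2)=2^{d-1}+1.$$

For each candidate of $S$, take its last coordinate at $b(z+D\theta)$ and divide by $i$. This is a rounded function of $\theta$. Apply Lemma 5.4 to these $k$ functions and the subspace $D^{-1}V$.

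The resulting $\theta$ has $\|D\theta\|\le1$, so $b=b(z+D\theta)$ lies in $S$. By Lemma 5.2(c), the polytope $P_b$ contains an integral point, but no candidate produces one. So the candidates do not decide $S$, a contradiction. ∎

Theorems 4.1 and 5.5 together show that the answer to the question of the introduction is $2^{n-2}-1$. In particular, for $n\ge2$, polynomially many polyhedral parts with a number of candidates depending only on $n$ always exist if and only if $n=2$.

*Remark.* For the infeasible right-hand sides, Theorems 4.2 and 5.3 leave a factor of about two. Lemma 3.3 reaches level $0$ with $2^n-1$ variables, which matches the lower bound. The remaining $2^n$ variables only express that certain congruences fail. We do not know whether they can be avoided.
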